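\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\hf}{\widehat f_n}
\newcommand{\hL}{\widehat L_n}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large\sc The regularization threshold of kernel regression under the mean absolute percentage error}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf R\'esum\'e.} Pour tout noyau born\'e universel et tout ordre d'int\'egrabilit\'e de $1/|Y|$, nous d\'eterminons l'ordre exact de la r\'egularisation qui rend la r\'egression \`a noyau consistante pour l'erreur relative moyenne. Pour les noyaux gaussiens et de Sobolev, nous caract\'erisons toutes les suites de r\'egularisation consistantes.
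\smallskip

{\bf Mots-cl\'es.} MAPE, noyaux, r\'egularisation, consistance, zonotopes
\bigskip

{\bf Abstract.} For every bounded universal kernel and every order of integrability of $1/|Y|$, we find the exact order of regularization that kernel regression needs to be consistent under the mean absolute percentage error (MAPE). The threshold is given by the leave-one-out variances of the kernel. Above it the risk converges to the optimal risk; below it the risk is unbounded for some distribution. For Gaussian and Sobolev kernels we characterize all consistent regularization sequences. The sufficient conditions also improve those known for kernel quantile regression and support vector regression. The main tool is a sharp, dimension-free bound on the distance from a random signed sum of vectors to a shrunken copy of their zonotope.

\section{Introduction}

Let $(X_i,Y_i)_{i\ge1}$ be independent copies of $(X,Y)\in\X\times\R$, where $\X$ is a metric space and $Y\ne0$. With the loss $l(t,y)=|t-y|/|y|$, the MAPE of a model $f$ and its empirical version are
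\[
L(f)=\E\, l(f(X),Y),\qquad \hL(f)=\frac1n\sum_{i=1}^n l(f(X_i),Y_i).
\]
Let $L^*$ be the infimum of $L$ over measurable functions. For $1\le p\le\infty$, let $\cP_p$ be the set of distributions for which the weight $W=1/|Y|$ belongs to $L^p$.

De Myttenaere, Le Grand and Rossi \cite{MLR} studied the consistency of empirical risk minimization on $\cP_\infty$, over bounded classes of finite VC-dimension. This does not cover the kernel method later proposed in \cite{MGLR}, whose consistency was left open. That method is
\begin{equation}\label{eq:est}
\hf=\arg\min_{f\in H}\ \hL(f)+\lambda_n\|f\|^2,\qquad\lambda_n>0,
\end{equation}
where $H$ is the reproducing kernel Hilbert space of a kernel $k$, with feature map $\Phi(x)=k(x,\cdot)$. (An unpenalized intercept is treated at the end of Section \ref{sec:incons}.) We call $\hf$ \emph{consistent on} $\cP_p$ if $L(\hf)\to L^*$ in probability for every distribution in $\cP_p$. The question is which sequences $(\lambda_n)$ have this property.

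Throughout, $k$ is measurable, $k(x,x)\le1$, and $H$ is separable and infinite dimensional. The kernel is universal, in the sense that $H$ is dense in $L^1(\mu)$ for every probability measure $\mu$ on $\X$. Comparison with $f=0$ gives
\begin{equation}\label{eq:norm}
\sup_x|\hf(x)|\le\|\hf\|\le\lambda_n^{-1/2}.
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line.

\section{Practical solution}

Problem \eqref{eq:est} is a weighted kernel median regression \cite{MGLR}. If $K$ is the Gram matrix, then $\hf=\sum_i\alpha_i\Phi(X_i)$, where $\alpha$ maximizes $\sum_i\alpha_iY_i-\frac12\alpha^\top K\alpha$ subject to $|\alpha_i|\le C_n/|Y_i|$, with $C_n=1/(2n\lambda_n)$. Once the kernel is fixed, the user only has to choose $C_n$.

The results below say which choices are valid. Take a Gaussian kernel and targets bounded away from zero. On $\R^d$, the method is consistent if and only if $nC_n\to\infty$ and $C_n=O(1)$. A constant $C_n$ is therefore valid, and no unbounded sequence is. On $[0,1]^d$, it is consistent if and only if $nC_n\to\infty$ and $C_n=O(n)$.

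\section{Theoretical considerations}

Given $x_1,\dots,x_m\in\X$, let $v_i$ be the squared distance from $\Phi(x_i)$ to the span of the $\Phi(x_j)$, $j\neq i$. This is the \emph{leave-one-out variance} of kriging; it equals $1/(K^{-1})_{ii}$ when the Gram matrix is invertible. Define $q\in[1,\infty]$ by $1/q=\max(0,1-2/p)$, and set
\begin{equation}\label{eq:tau}
\rho_n=\sup_{m\le n}\ \sup_{x_1,\dots,x_m}\|(v_1,\dots,v_m)\|_{\ell_q},\qquad
\tau_n=\frac{\rho_n}{n^{2-2/p}}.
\end{equation}

\begin{theorem}\label{th:main}
The following hold for every kernel and every $p\in[1,\infty]$.
\begin{enumerate}
\item[(i)] If $\lambda_n\to0$ and $\lambda_n/\tau_n\to\infty$, then $\hf$ is consistent on $\cP_p$.
\item[(ii)] If $\hf$ is consistent on $\cP_p$, then $\lambda_n\to0$ and $\liminf\lambda_n/\tau_n>0$. Moreover, if $\liminf\lambda_n/\tau_n=0$, there is a distribution in $\cP_p$, with $Y>0$, for which $L(\hf)\to\infty$ almost surely along a deterministic subsequence.
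\end{enumerate}
\end{theorem}

Only the case $0<\liminf\lambda_n/\tau_n<\infty$ remains. We do not decide it for all kernels. The next theorem decides it for the usual ones, and shows that both outcomes occur. A \emph{Sobolev kernel of order} $s>d/2$ is one for which $H=H^s([0,1]^d)$ with an equivalent norm, such as a Mat\'ern kernel on the cube.

\begin{theorem}\label{th:iff}
Let $\lambda_n\to0$. In each case below, the stated condition is necessary and sufficient for consistency on $\cP_p$.
\begin{enumerate}
\item[(a)] Any kernel, $p\le2$: \ $\liminf n^{2-2/p}\lambda_n>0$. In particular, no sequence works for $p=1$.
\item[(b)] Gaussian or Mat\'ern kernel on $\R^d$, $p\ge2$: \ $\liminf n\lambda_n>0$.
\item[(c)] Gaussian kernel on $[0,1]^d$, or Sobolev kernel with $s/d>1-1/p$: \ $\liminf n^{2-2/p}\lambda_n>0$.
\item[(d)] Sobolev kernel with $s/d\le1-1/p$: \ $n^{2s/d}\lambda_n\to\infty$.
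\end{enumerate}
\end{theorem}

The sufficient conditions for $p=\infty$ are also proved for the absolute, pinball, Huber and $\epsilon$-insensitive losses, assuming only $\E|Y|<\infty$. Necessity is proved for the MAPE only.

For these Lipschitz losses, Christmann and Steinwart \cite[Theorem 12]{CS} and K\"ohler \cite{Ko} require $n\lambda_n^2\to\infty$. The stability method of \cite{BE} gives the weaker condition $n\lambda_n\to\infty$. Smaller parameters are handled in \cite{SC} under eigenvalue assumptions, but for bounded targets and clipped estimators. The difficulty with \eqref{eq:est} is that $\hf$ can be very large on sets that the sample has missed.

The proof has three steps. We first use leave-one-out variances to approximate each vector of a family by a combination of the family with small coefficients. A random walk then turns this into a bound on random signed sums, which yields consistency. Finally, the same variances are used to build a distribution on which the method fails.

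\subsection{Leave-one-out variances}

Let $z=(z_1,\dots,z_n)$ be vectors in a Hilbert space. For $i\in S\subset\{1,\dots,n\}$, let $v_i(S)$ be the squared distance from $z_i$ to the span of $\{z_j:j\in S\setminus\{i\}\}$, and put
\[
\rho(z)=\max_S\sum_{i\in S}v_i(S).
\]
Passing to a subfamily can only increase each $v_i$ and decrease $\rho$. If $v_i(S)>0$, the orthogonal residual of $z_i$ divided by $v_i(S)$ is a \emph{dual vector} $h_i$. It satisfies $\langle h_i,z_j\rangle=\mathbb I_{i=j}$ for $j\in S$, and $\|h_i\|^2=1/v_i(S)$. We write $P_F$ for the orthogonal projector on a subspace $F$.

\begin{lemma}\label{lem:count}
If $\dim F\le r$, at most $2r$ indices $i\in S$ have $v_i(S)>4\dist^2(z_i,F)$.
\end{lemma}

\begin{proof}
Let $S'$ be the set of these indices, and let $h_i$ be the dual vectors relative to $S'$. The map $\sum_{i\in S'}\langle h_i,\cdot\rangle z_i$ is the orthogonal projector on $E=\mathrm{span}\{z_i:i\in S'\}$. Hence
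\[
|S'|=\sum_{i\in S'}\langle h_i,z_i\rangle=\tr(P_FP_E)+\sum_{i\in S'}\langle h_i,z_i-P_Fz_i\rangle\le r+|S'|/2.\qedhere
\]
\end{proof}

For an $n\times n$ matrix $A$, call $\|z_j-\sum_iA_{ij}z_i\|^2$ the cost of column $j$, and let $\cost(A)$ be the sum of these costs. Rows are measured in Euclidean norm.

\begin{lemma}\label{lem:lin}
For every $b>0$, there is a matrix $A$ whose rows have norm at most $b$ and such that $\cost(A)\le\rho(z)/(4b^2)$.
\end{lemma}

\begin{proof}
Minimizing the cost under the row constraints is a convex problem, and $A=0$ is strictly feasible. Its value is therefore
\[
\sup_D\{\varphi(D)-b^2\tr D\},\qquad \varphi(D)=\min_A\Big\{\cost(A)+\sum_{i,j}D_iA_{ij}^2\Big\},
\]
where $D=\mathrm{diag}(D_i)\ge0$. As $\varphi$ is nondecreasing, we may assume all $D_i>0$. Let $K$ be the Gram matrix of $z$ and $M=D^{-1/2}KD^{-1/2}$. Minimizing column by column gives
\[
\varphi(D)=\tr\big(D-D(K+D)^{-1}D\big)=\sum_jD_j\theta_j,\qquad\theta_j=1-[(I+M)^{-1}]_{jj}.
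\]
Let $T$ be the determinantal random set with $\PP(T=S)=\det M_S/\det(I+M)$; see \cite{KT}. By Cramer's rule, $\PP(j\in T)=\theta_j$.

For $j\notin S$ we have $\det M_{S\cup\{j\}}=\det M_S\cdot v_j(S\cup\{j\})/D_j$. So, given $T\setminus\{j\}$, the probability that $j\in T$ is $u_j/(1+u_j)$, where $u_j=v_j(T\cup\{j\})/D_j$. Thus
\[
\E[v_j(T)\mathbb I_{j\in T}]=D_j\,\E\frac{u_j^2}{1+u_j}\ge D_j\,\E\Big(\frac{u_j}{1+u_j}\Big)^2\ge D_j\theta_j^2 .
\]
Summing gives $\sum_jD_j\theta_j^2\le\rho(z)$. The lemma follows from $\theta_j-b^2\le\theta_j^2/(4b^2)$.
\end{proof}

Next we let the bounds on the rows be random, with arbitrary dependence. A few of them may be very small. The point is that this does not change the order of the expected cost.

\begin{lemma}\label{lem:rand}
Let $b_1,\dots,b_n$ be positive random variables with $\E b_i^{-4}\le\beta^{-4}$ for all $i$. There is a matrix $A$, a function of $(b_1,\dots,b_n)$, whose $i$th row has norm at most $b_i$ for each $i$, and such that $\E\cost(A)\le342\,\rho(z)/\beta^2$.
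\end{lemma}

\begin{proof}
Define the level $\ell_i$ as the least integer $m\ge0$ with $b_i\ge\beta2^{-m}$. Markov's inequality gives $\PP(\ell_i\ge m)\le16^{1-m}$. We fix $m$ and construct the columns of level $m$.

Let $N_m=\lceil16^{m-1}/2\rceil$. Let $\ell^1=\ell$, and let $\ell^2,\dots,\ell^{N_m}$ be independent copies of the vector $\ell$. Put
\[
S=\{i:\ \ell_i^r\le m\text{ for all }r,\text{ with equality for at most one }r\}.
\]
If $\ell_j=m$, then $\PP(j\in S\mid\ell)\ge1-(N_m-1)16^{1-m}\ge1/2$.

For each possible value of $S$, fix a matrix $A^S$ given by Lemma \ref{lem:lin} for the subfamily $S$ and $b=\beta2^{-m-2}$, padded with zeros. Its column costs $c_j(S)$ satisfy $\sum_{j\in S}c_j(S)\le4^{m+1}\rho(z)/\beta^2$. For $j$ of level $m$, define
\[
A_{ij}=\E[A^S_{ij}\mid\ell,\ j\in S]=\frac{\E[A^S_{ij}\mid\ell]}{\PP(j\in S\mid\ell)} .
\]

The part of row $i$ in these columns has norm at most $\beta2^{-m-1}$. It vanishes if $\ell_i>m$, since then $i\notin S$. Summing over $m\ge\ell_i$ bounds the norm of the whole row by $\beta2^{-\ell_i}\le b_i$.

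By Jensen's inequality, the expected total cost of the columns of level $m$ is at most $2\,\E\sum_{j\in S:\,\ell^1_j=m}c_j(S)$. The set $S$ is a symmetric function of the $N_m$ copies, and the sets $\{j\in S:\ell^r_j=m\}$, $r\le N_m$, are disjoint. The last quantity is therefore at most
\[
\frac2{N_m}\cdot\frac{4^{m+1}\rho(z)}{\beta^2}\le256\cdot4^{-m}\frac{\rho(z)}{\beta^2}.
\]
It remains to sum over $m\ge0$.
\end{proof}

\subsection{Random signed sums}

Let $\cZ_n=\{\sum_i\alpha_iz_i:|\alpha_i|\le1\}$ be the zonotope of $z$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs.

\begin{theorem}\label{th:zon}
There is an absolute constant $C$ such that, for every $z$ and $\epsilon>0$,
\[
\E\dist^2\Big(\sum_i\sigma_iz_i,\ \epsilon\cZ_n\Big)\le\frac{C\rho(z)}{\epsilon^2}.
\]
Conversely, if $\epsilon<1$, the left side is at least $(1-\epsilon)^2\rho(z)$ for some subfamily of $z$.
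\end{theorem}

Related results on zonotopes, such as those of Talagrand \cite{Ta} and Reis and Rothvoss \cite{RR}, depend on the dimension and reweight the vectors. The use of a random walk confined to a cube comes from discrepancy theory \cite{Ba,LM}.

\begin{proof}
Take an odd $N\ge4n$ and independent uniform sign vectors $\sigma^1,\dots,\sigma^N\in\{\pm1\}^n$. Start from $\alpha^0=0$ and set
\[
\alpha^{t+1}=\alpha^t+N^{-1/2}A^t\sigma^{t+1}.
\]
Here $A^t$ is a function of $\alpha^t$ whose $i$th row has norm at most $b_i^t=\epsilon-|\alpha_i^t|$. Given the past, the increment of coordinate $i$ has mean zero, variance at most $(b_i^t)^2/N$, and absolute value at most $b_i^t\sqrt{n/N}\le b_i^t/2$. In particular $|\alpha_i^t|<\epsilon$ at all times.

Let $U(a)=(\epsilon-a)^{-4}+(\epsilon+a)^{-4}$. Since $(1+x)^{-4}\le1-4x+Cx^2$ for $|x|\le1/2$, we have $\E U(\alpha_i^{t+1})\le(1+C/N)\E U(\alpha_i^t)$. Hence $\E(b_i^t)^{-4}\le2e^C\epsilon^{-4}$ for $t\le N$, however the earlier matrices were chosen. We may thus choose each $A^t$ in turn by Lemma \ref{lem:rand}, with $\beta=c\epsilon$.

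Put $G=N^{-1/2}\sum_t\sigma^t$. Then
\[
\sum_i(G_i-\alpha_i^N)z_i=N^{-1/2}\sum_{t=0}^{N-1}\sum_j\sigma_j^{t+1}\Big(z_j-\sum_iA^t_{ij}z_i\Big).
\]
The terms are orthogonal in $L^2$, so the second moment is $N^{-1}\sum_t\E\cost(A^t)\le C\rho(z)/\epsilon^2$.

The signs $\sigma_i=\mathrm{sign}(G_i)$ are independent and uniform. We have $\E[G\mid\sigma]=a\sigma$ with $a=\E|G_1|\ge1/\sqrt3$, because $\E G_1^2=1$ and $\E G_1^4\le3$. Conditioning on $\sigma$, applying Jensen's inequality and dividing by $a$ gives the bound for $\sqrt3\,\epsilon\cZ_n$. Rescaling $\epsilon$ proves the first claim.

For the converse, let $S$ attain $\rho(z)$ and put $h=\sum_{i\in S}\sigma_iv_i(S)h_i$, omitting the indices with $v_i(S)=0$. Then $\E\|h\|^2=\rho(z)$. If all $|\alpha_i|\le\epsilon$, then $\langle h,\sum_{i\in S}(\sigma_i-\alpha_i)z_i\rangle\ge(1-\epsilon)\rho(z)$. The Cauchy--Schwarz inequality concludes the proof.
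\end{proof}

\subsection{Consistency}

In this subsection $l\ge0$ is any measurable loss, convex in $t$, such that
\[
|l(t,y)-l(t',y)|\le w(y)|t-t'|,\qquad w(y)|t|\le c_0\big(l(t,y)+l(0,y)+1\big)
\]
for a function $w>0$ and a constant $c_0$. We assume $L(0)<\infty$ and $W=w(Y)\in L^p$. The MAPE corresponds to $w(y)=1/|y|$, and the four Lipschitz losses named above to a constant $w$. Let $z_i=W_i\Phi(X_i)$ and
\[
\Gamma_n(\epsilon)=\E\dist\Big(\sum_{i\le n}\sigma_iz_i,\ \epsilon\cZ_n\Big),
\]
where the expectation is over both the signs and the sample.

\begin{lemma}\label{lem:cons}
If $\lambda_n\to0$ and $\Gamma_n(\epsilon)=o(n\sqrt{\lambda_n})$ for every $\epsilon>0$, then $L(\hf)\to L^*$ in probability.
\end{lemma}

\begin{proof}
Write $P$ and $P_n$ for the true and empirical means. Put $\ell_f=l(f(X),Y)-l(0,Y)$, $u_f=W|f(X)|$, and
\[
\Delta_n(B)=\sup_{\|f\|\le B}\big\{(P-P_n)\ell_f-\epsilon(P+P_n)u_f\big\}\ge0 .
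\]
We symmetrize with an independent sample. As in \cite{LRS}, the negative term is unchanged when observations are exchanged between the two samples. We then use the contraction principle \cite[Lemma 5]{MZ}: if the $\phi_i$ are $1$-Lipschitz, then $\E\sup_f\{a_0(f)+\sum_i\sigma_i\phi_i(a_i(f))\}\le\E\sup_f\{a_0(f)+\sum_i\sigma_ia_i(f)\}$. This gives
\begin{align}
\E\Delta_n(B)&\le\frac2n\E\sup_{\|f\|\le B}\sum_i\big(\sigma_i\ell_f(X_i,Y_i)-\epsilon|\langle f,z_i\rangle|\big)\notag\\
&\le\frac2n\E\sup_{\|f\|\le B}\sum_i\big(\sigma_i\langle f,z_i\rangle-\epsilon|\langle f,z_i\rangle|\big)\le\frac{2B}n\Gamma_n(\epsilon).\label{eq:delta}
\end{align}

Let $B_n^2=(L(0)+1)/\lambda_n$. Then $\Delta_n(B_n)\to0$ in probability. Almost surely, $\|\hf\|\le B_n$ for large $n$. For fixed $f\in H$ we also have $\hL(\hf)\le\hL(f)+\lambda_n\|f\|^2\to L(f)$. The second assumption on $l$ therefore gives, almost surely,
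\[
(1-\epsilon c_0)L(\hf)\le(1+\epsilon c_0)L(f)+2\epsilon c_0(L(0)+1)+\Delta_n(B_n)+o(1).
\]
Since $\epsilon$ is arbitrary, it remains to check that $\inf_HL=L^*$. Let $\nu(A)=\E[W\mathbb I_{X\in A}]$, a finite measure. Every $g$ of finite risk lies in $L^1(\nu)$, we have $|L(f)-L(g)|\le\|f-g\|_{L^1(\nu)}$, and $H$ is dense in $L^1(\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Multiplying each $\Phi(X_i)$ by $W_i$ multiplies its leave-one-out variance by $W_i^2$. H\"older's inequality gives $\rho(z)\le\rho_n\|(W_i)_{i\le n}\|_{\ell_p}^2$; for $p<2$ we also use $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_p}$. By Theorem \ref{th:zon},
\[
\Gamma_n(\epsilon)\le\frac C\epsilon\sqrt{\rho_n}\,n^{1/p}\|W\|_{L^p}=\frac C\epsilon\|W\|_{L^p}\,n\sqrt{\tau_n},
\]
and Lemma \ref{lem:cons} applies.
\end{proof}

If moreover $\lambda_n\ge\tau_n\log^3n$, the convergence is almost sure. Indeed, for fixed $B$, $\Delta_n(B)$ is a reverse submartingale. On the block $2^j\le n<2^{j+1}$ we have $\tau_n\ge\tau_{2^j}/4$. Doob's inequality and \eqref{eq:delta} then bound the probability that $\Delta_n(B_n)>\eta$ somewhere in the block by $O(j^{-3/2})$, which is summable.

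To reach the threshold itself, we use the Kolmogorov widths
\[
\kappa_r=\inf_{\dim F\le r}\ \sup_{x\in\X}\dist(\Phi(x),F).
\]
By Lemma \ref{lem:count}, the leave-one-out variances of any finite set of points, in decreasing order, satisfy
\begin{equation}\label{eq:sorted}
v_{(2r+2)}\le v_{(2r+1)}\le4\kappa_r^2\qquad(r\ge0).
\end{equation}

\begin{lemma}\label{lem:edge}
Suppose that $p\le2$, or that $p>2$ and $\sum_r\kappa_r^{2q}<\infty$. Then $\Gamma_n(\epsilon)=o(n^{1/p})$ for every $\epsilon>0$. Hence $\lambda_n\to0$ and $\liminf n^{2-2/p}\lambda_n>0$ imply consistency.
\end{lemma}

\begin{proof}
If $p<2$, then for every $M$,
\[
\Gamma_n(\epsilon)\le\E\|(W_i)\|_{\ell_2}\le M\sqrt n+n^{1/p}\|W\mathbb I_{W>M}\|_{L^p},
\]
which gives the claim.

If $p=2$, Lemma \ref{lem:count} gives $\rho(z)\le2(\dim F)\max_iW_i^2+4\sum_i\dist^2(z_i,F)$. By separability, a finite-dimensional $F$ can make $\E\dist^2(z_1,F)$ arbitrarily small. If $2<p<\infty$, then \eqref{eq:sorted} gives, for every $r$,
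\[
\rho(z)\le2r\max_iW_i^2+8\|(W_i)\|_{\ell_p}^2\Big(\sum_{j\ge r}\kappa_j^{2q}\Big)^{1/q}.
\]
In both cases $\E\max_{i\le n}W_i=o(n^{1/p})$. So $\E\sqrt{\rho(z)}=o(n^{1/p})$, and Theorem \ref{th:zon} applies.

Let $p=\infty$. Given $\delta\in(0,1)$, choose a finite-dimensional $F$ within $\delta$ of every $\Phi(x)$. The map $\Lambda=\delta P_F+(I-P_F)$ is a contraction, and $\|\Lambda\Phi(x)\|\le2\delta$. Applying \eqref{eq:sorted} to $\Lambda\Phi$ gives
\[
\rho(\Lambda z)\le\omega(\delta):=8\|W\|_{L^\infty}^2\sum_{r\ge0}\min(\delta^2,\kappa_r^2),
\]
and $\omega(\delta)\to0$ as $\delta\to0$. Theorem \ref{th:zon} provides $|\alpha_i|\le\epsilon$ such that $R_n=\sum_i(\sigma_i-\alpha_i)z_i$ satisfies $\E\|\Lambda R_n\|^2\le C\omega(\delta)/\epsilon^2$. In particular $\E\|P_FR_n\|^2$ is bounded in $n$.

Let $H_0$ be the closed linear span of the support of the law of $z_1$. Almost surely, every neighbourhood of a support point contains infinitely many $z_i$. Averaging many of them shows that $\dist(h,\epsilon\cZ_n)\to0$ for every $h\in H_0$. These distance functions are $1$-Lipschitz, so the convergence is uniform on compact subsets of $H_0$. As $R_n\in H_0$,
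\[
\Gamma_n(2\epsilon)\le\E\|(I-P_F)R_n\|+\E\sup_{h\in F,\,\|h\|\le M}\dist(P_{H_0}h,\epsilon\cZ_n)+\frac{\E\|P_FR_n\|^2}M .
\]
The first term is at most $C\sqrt{\omega(\delta)}/\epsilon$. Let $n\to\infty$, then $M\to\infty$, then $\delta\to0$.
\end{proof}

\subsection{Inconsistency}\label{sec:incons}

We return to the MAPE and prove Theorem \ref{th:main}(ii).

Suppose first that $\lambda_n\ge c$ infinitely often. Take two equally likely inputs with deterministic targets $1$ and $y$, so that $L^*=0$. By \eqref{eq:norm}, the two predictions differ by at most $2/\sqrt c$ for these $n$. If $y$ is large, either the first is at least $2$ or the second is at most $y/2$. So $L(\hf)\ge1/4$.

Suppose now that $\liminf\lambda_n/\tau_n=0$. We build a discrete distribution in stages, each of which is unlikely to be seen at the earlier sample sizes, as in classical slow-rate constructions \cite{De}. Each new input receives a frequent large target and a rare small one.

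\paragraph{Choice of the inputs.}
Fix $\delta\in(0,1/8]$ and a finite set $S_0\subset\X$ of size $r\ge1$. We claim that for all large $n$ there are $m\le\delta^3n/2$ points $x_i$ and functions $h_i\in H$ such that
\begin{equation}\label{eq:design}
h_i(x_j)=\mathbb I_{i=j},\qquad h_i=0\text{ on }S_0,\qquad\|a\|_{\ell_q}\ge c\rho_n,
\end{equation}
where $a_i=\|h_i\|^{-2}$ and $c>0$ does not depend on $n$.

If $\rho_n\le4r$, one point and one fixed function suffice, because $H$ is infinite dimensional. Otherwise, take points attaining half the supremum in \eqref{eq:tau}. Keep those with $v_i>0$, together with their dual vectors $h_i$. Treat each $x\in S_0$ in turn. Unless all $h_i(x)$ vanish, choose $j$ maximizing $|h_j(x)|/\|h_j\|$, delete that index, and replace every other $h_i$ by $h_i-h_i(x)h_j/h_j(x)$. This at most doubles the norms and preserves the zeros already obtained. At the end,
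\[
\|a\|_{\ell_q}\ge4^{-r}(\rho_n/2-r)\ge4^{-r-1}\rho_n .
\]
Keeping at most the $\lfloor\delta^3n/2\rfloor$ largest $a_i$ retains at least a fraction $\delta^3/4$ of this norm. This proves \eqref{eq:design}.

\paragraph{Choice of the targets.}
There are weights $w_i>0$ with $\|w\|_{\ell_p}\le n^{1/p}$ and
\[
V:=\sum_ia_iw_i^2=n^{2/p}\|a\|_{\ell_q}\ge cn^2\tau_n .
\]
For $p>2$ this is the equality case of H\"older's inequality. For $p\le2$ we keep only the largest $a_i$. Put $\pi_i=a_iw_i^2/V$ and $t_i=n\pi_i/(\delta^2w_i)$, and write $\pi(I)=\sum_{i\in I}\pi_i$. Then
\[
\Theta:=\sum_it_i^2\|h_i\|^2=\frac{n^2}{\delta^4V}\le\frac1{c\,\delta^4\tau_n}.
\]
We can therefore fix $n$, as large as we wish, such that $\lambda_n\Theta\le\delta^3$.

Choose signs for which $h=\sum_i\sigma_it_ih_i$ has $\|h\|^2\le\Theta$, the average value over all signs. The indices with $n\pi_i<\delta^{-3}$ have total $\pi$-mass at most $1/2$. After reversing all signs if necessary, the set $I=\{i:\sigma_i=1,\ n\pi_i\ge\delta^{-3}\}$ thus has $\pi(I)\ge1/4$.

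For each $i\in I$, the stage puts mass $\delta\pi_i$ at $(x_i,t_i)$ and mass $\delta/n$ at $(x_i,1/w_i)$. Its total mass is at most $2\delta$. If $p=\infty$, all its targets are at least $1$. If $p<\infty$, it contributes at most $2\delta$ to $\E W^p$, since $\pi_it_i^{-p}\le w_i^p/n$ for $i\in I$.

\paragraph{The distribution.}
Start with $S_0=\{x_0\}$ and $\delta_1=1/8$. After stage $j$ has selected its sample size $n_j>n_{j-1}$, add its inputs to $S_0$ and set $\delta_{j+1}=\delta_j/(4n_j)$. Put all unused mass at $(x_0,1)$. The resulting distribution belongs to $\cP_p$. The stages after the $j$th have total mass at most $\delta_j/n_j$.

\paragraph{The risk at sample size $n=n_j$.}
Write $\delta=\delta_j$. For $i\in I$, let $N_i$ count the observations equal to $(x_i,t_i)$. Let $J$ be the set of $i\in I$ for which $(x_i,1/w_i)$ is observed, and let $\theta=\PP(i\in J)\le\delta$. The function
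\[
g=(1-\theta)h-\sum_{i\in I}(\mathbb I_{i\in J}-\theta)t_ih_i
\]
vanishes on $S_0$ and at $x_i$ for $i\in J$. It equals $t_i$ at $x_i$ for $i\in I\setminus J$. The indicators $\mathbb I_{i\in J}$ have a common pairwise covariance in $[-\theta^2,0]$, so their covariance matrix has operator norm at most $\theta$. Hence $\E\|g\|^2\le2\Theta$.

We also have $\E\pi(J)\le\delta$ and $\E|N_i-n\delta\pi_i|\le\sqrt{n\delta\pi_i}\le n\delta^2\pi_i$. So, with probability $1-O(\delta)$, no later stage is observed and
\[
\sqrt{\lambda_n}\|g\|\le\frac\delta{100},\qquad\pi(J)\le\frac1{100},\qquad\sum_{i\in I}|N_i-n\delta\pi_i|\le\frac{n\delta}{100}.
\]
On this event, let $U=\{i\in I:\hf(x_i)>t_i/2\}$ and replace $\hf$ by $\hf+g/2$. The loss of an observation at $x_i$ decreases by $1/2$ if $i\in I\setminus(J\cup U)$, and increases by at most $1/2$ if $i\in U\setminus J$. No other loss changes. By \eqref{eq:norm}, the penalty increases by at most $\sqrt{\lambda_n}\|g\|+\lambda_n\|g\|^2/4\le\delta/50$. Since $\hf$ is the minimizer,
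\[
0\le\frac\delta2\Big(2\pi(U)+\pi(J)-\pi(I)+\frac1{100}\Big)+\frac\delta{50},
\]
which gives $\pi(U)\ge1/11$. The rare targets alone then contribute
\[
L(\hf)\ge\frac\delta n\sum_{i\in U}\Big(\frac{w_it_i}2-1\Big)\ge\frac1{22\,\delta}-\delta .
\]
As $\sum_j\delta_j<\infty$, the Borel--Cantelli lemma gives $L(\widehat f_{n_j})\to\infty$ almost surely, while $L^*\le1$. This proves Theorem \ref{th:main}(ii).\qed

\paragraph{Intercept.}
Theorem \ref{th:main} also holds for models $f+b$ with $b$ unpenalized. The proof of (ii) is unchanged. For (i), $\hL(\hf+\widehat b)\le1$ gives $|\widehat b|\le\lambda_n^{-1/2}+2/P_nW$. So the estimator eventually lies in a ball of radius $O(\lambda_n^{-1/2})$ for the feature map $(\Phi,1)$. The deletion step above, applied to the functional $(f,b)\mapsto b$, shows that this feature map replaces $\rho_n$ by at most $4\rho_n+2$. The proof of (i) then applies.

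\subsection{Gaussian and Sobolev kernels}

We now prove Theorem \ref{th:iff}. Since $\rho_n\ge\rho_1>0$, the condition $\liminf n^{2-2/p}\lambda_n>0$ is always necessary. With Lemma \ref{lem:edge}, this proves (a).

In case (b), points far apart have a Gram matrix close to a fixed multiple of the identity. Thus $\rho_n\asymp n^{1/q}$ and $\tau_n\asymp1/n$, which gives necessity. Sufficiency follows from (a), as $\cP_p\subset\cP_2$.

For a Sobolev kernel, put $\gamma=s/d-1/2$. We use two standard facts.
\begin{itemize}
\item For each cube $Q\subset[0,1]^d$, of volume $|Q|$, there is a bounded linear map $\Pi_Q$ into the polynomials of degree less than $s$ such that
\begin{equation}\label{eq:poly}
\sup_Q|f-\Pi_Qf|\le C|Q|^\gamma|f|_{s,Q}\le C_1|Q|^\gamma\|f\| .
\end{equation}
The Sobolev seminorms satisfy $\sum_Q|f|_{s,Q}^2\le C\|f\|^2$ over disjoint cubes. See \cite{BS}.
\item On a regular grid of $N$ cubes there are smooth bumps $\psi_Q$, supported inside $Q$ and equal to $1$ on the concentric cube of half the side, such that
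\begin{equation}\label{eq:bump}
\Big\|\sum_Qc_Q\psi_Q\Big\|^2\le CN^{2\gamma}\sum_Qc_Q^2 .
\end{equation}
This follows by scaling for integer $s$, and by interpolation otherwise.
\end{itemize}
Let $M$ be the dimension of the polynomial space. By \eqref{eq:poly}, all $\Phi(x)$ with $x\in Q$ lie within $C_1|Q|^\gamma$ of one subspace of dimension at most $M$. Regular grids then give $\kappa_r=O(r^{-\gamma})$. For $p>2$, the inequality $2\gamma q>1$ is equivalent to $s/d>1-1/p$. The Gaussian space on the cube embeds continuously in every $H^s$, so its widths decay faster than every power. Lemma \ref{lem:edge} now proves (c).

Case (d) includes the critical order $s/d=1-1/p$, where the widths would lose a logarithmic factor. The following bound avoids this loss.

\begin{lemma}\label{lem:sob}
For a Sobolev kernel, the leave-one-out variances of any finite set of points satisfy $\sum_iv_i^{1/(2\gamma)}\le C$.
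\end{lemma}

\begin{proof}
If $v_i>0$, let $Q_i$ be the largest dyadic cube $Q\ni x_i$ with $v_i>9C_1^2|Q|^{2\gamma}$. Then $v_i\le C|Q_i|^{2\gamma}$. By Lemma \ref{lem:count}, each cube equals $Q_i$ for at most $2M$ indices.

There is an integer $b=b(s,d)$ such that some descendant of $Q_i$, $b$ generations below it, contains none of the points. Otherwise the $x_j\in Q_i$ with $j\ne i$ would form a net of $Q_i$ of relative mesh $O(2^{-b})$. For $b$ large, the supremum on $Q_i$ of a polynomial of degree less than $s$ is at most twice its maximum on such a net, in absolute value. The dual function $h_i$ vanishes on the net, so \eqref{eq:poly} would give $1=h_i(x_i)\le3C_1|Q_i|^\gamma v_i^{-1/2}$. This contradicts the definition of $Q_i$.

Thus $Q_i$ contains a maximal empty dyadic cube at most $b$ generations below it. Maximal empty cubes are disjoint, and each is obtained from at most $2Mb$ indices. Hence $\sum_i|Q_i|\le2Mb\,2^{bd}$.
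\end{proof}

Let $s/d\le1-1/p$, that is, $2\gamma\le1/q$. Lemma \ref{lem:sob} and H\"older's inequality give $\rho_n\le Cn^{1/q-2\gamma}$. The centres of a regular grid give the reverse inequality, by \eqref{eq:bump}. So $\tau_n\asymp n^{-2s/d}$. By Theorem \ref{th:main}, it only remains to rule out consistency when $n^{2s/d}\lambda_n$ has a limit in $(0,\infty)$ along a subsequence. We work along this subsequence.

Let $X$ be uniform on the cube, and let $Y$ be uniform on $\{1,2\}$ and independent of $X$. Then $L(f)\ge L(1)+\frac14\|f-1\|_{L^1}$. Suppose that $\hf$ is consistent and put $u=\hf-1$. Then $\|u\|_{L^1}\to0$ in probability, and $\|u\|\le Cn^{s/d}$ by \eqref{eq:norm}.

For $A\ge1$, take a regular grid of $N\in[An,2^dAn]$ cubes. By \eqref{eq:poly} and the equivalence of norms on polynomials, $\sup_Q|u|\le C(N\int_Q|u|+N^{-\gamma}|u|_{s,Q})$. Summing over the observations that are alone in their cube, and using the Cauchy--Schwarz inequality, we get
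\[
\frac1n\sum_{i\text{ alone}}|u(X_i)|\le CA\|u\|_{L^1}+CA^{-\gamma}.
\]
The expected proportion of other observations is at most $1/A$. For $y\in\{1,2\}$ we have $l(t,y)\ge l(1,y)-\min(|t-1|,1)$. As $A$ is arbitrary,
\begin{equation}\label{eq:nofit}
\hL(\hf)\ge\hL(1)-o_{\PP}(1).
\end{equation}

Now take $A=1$. Call a cube good if it contains exactly one observation, and this observation has $\psi_Q(X_i)=1$ and $Y_i=2$. The number of good cubes is at most $n$ and has expectation at least $2c_1n$, for some $c_1>0$. It is therefore at least $c_1n$ with probability at least $c_1$. On this event, compare $\hf$ with $1+\eta\sum_{Q\text{ good}}\psi_Q$, where $0<\eta<1$. By \eqref{eq:bump},
\[
\hL(\hf)\le\hL(1)-c_1\eta/2+C\eta^2+o(1).
\]
For small $\eta$ this contradicts \eqref{eq:nofit}, which proves (d).\qed

\end{document}
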